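# Intermittent Connectivity Maintenance with Heterogeneous Robots that Exchange No Coordination Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragues, Dimarogonas, Guallar and Sagues keep a cycle intermittently connected with $n$ robots of different maximum speeds and radii. Neighbors exchange speeds, radii and boundary positions, and they end up meeting every $2t_\star$ time units if half of the robots start in each direction. We show that this exchange is unnecessary. Each robot remembers the length of its last leg, covers that distance at full speed, and then slows down. It needs an odometer, contact sensing, and a common constant computed from a lower bound on the speeds. For balanced orientations, the inter-meeting times converge geometrically to the same value $2t_\star$. For unbalanced teams containing both orientations, the regions drift, and the mean inter-meeting time converges to a value strictly below that of the original method. If the robots also turn back at a landmark, so that the network becomes a path, they reach $2t_\star$ from any orientations. The stored length cannot simply be dropped: identical robots that bounce with one fixed speed profile can exceed $2t_\star$ infinitely often by a factor close to $n/2$.

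## I. Introduction

A robot team that is too small to cover its environment can still act as a network, provided that its members meet often enough [2]. Aragues, Dimarogonas, Guallar and Sagues [1] obtain such meetings on a cycle that joins a set of task locations. Each robot sweeps a region, and neighbors move their common boundary by a weighted consensus rule. In the limit, all regions take the same time $t_\star$ to traverse. The revisiting time is then $2t_\star$ if the initial orientations are balanced. It is $t_\star n/n_{bal}$ on average if only $n_{bal}$ robots have the minority orientation. The method uses a common coordinate system and sends three real numbers in each direction at every boundary update. We ask how much of this information is needed.

Related methods also communicate, or treat a narrower class of teams. The perimeter surveillance algorithm of [3], analyzed in [4], exchanges estimates between robots of equal speed. The patrolling strategies of [5] are for identical robots. Beads-on-a-ring methods [6], [7] lead to a common speed and to equal regions, and they let robots speed up as required. The idea of slowing down outside one's own region appears in [6], where the regions are negotiated at impacts.

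A second group of methods uses no messages. Bucket brigades divide a line in proportion to the workers' speeds when the workers are ordered from slowest to fastest [8]. The closest work is that of Czyzowicz, Georgiou, Kranakis, MacQuarrie and Pajak [9]. Their silent, oblivious, two-speed robots reach an optimal fence patrol when there are two robots, and their analysis of larger teams covers special families of speeds. Robots can also encode messages in their movements [10], which our rule does not do.

We give a rule without messages that works for any number of robots, with their speeds in any order. The robots must share a lower bound on the speeds. Unlike in [1], they must also be able to travel below full speed. The contributions are:

- (i) for balanced orientations, geometric convergence to the performance of [1], without a landmark or common coordinates;
- (ii) for unbalanced teams containing both orientations, the exact limit of the mean inter-meeting time, which is always smaller than in [1], at the price of drifting regions;
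- (iii) with the landmark already assumed in [1], convergence to $2t_\star$ on a path network for any orientations, with a time constant of $O(n^2)$ legs when the speeds are within a constant factor of the shared bound;
- (iv) a lower bound for bouncing rules that use the same speed profile on every leg.

The performance theorems of [1] assume that the regions have already converged. Ours hold for the full dynamics from the initial time.

## II. Notation and Problem Description

There are $n\ge2$ robots on a cycle of length $L$, numbered in cyclic order. Robot $i$ has position $p_i(t)$, maximum speed $v_i>0$ and radius $r_i\ge0$. Its *zone* is the arc within distance $r_i$ of $p_i$. We write $[x]_+=\max\{x,0\}$, $[x]_-=\max\{-x,0\}$, and

$$
s_i=\frac1{v_i},\qquad V=\sum_i v_i,\qquad \Lambda=L-2\sum_i r_i,\qquad t_\star=\frac{\Lambda}{V}.
$$

The goal boundaries of [1] are $y_i^\star=\sum_{l\le i}(v_lt_\star+2r_l)$.

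We lift the positions to the real line and remove the radii by setting

$$
x_i=p_i-r_i-2\sum_{l<i}r_l,\qquad x_{n+1}=x_1+\Lambda .
$$

*Link* $j$ consists of robots $j$ and $j+1$, with indices modulo $n$. Its *gap* $x_{j+1}-x_j$ is the distance between their zones. The two robots *touch* when the gap is zero. They *meet* when they touch while robot $j$ is oriented forward and robot $j+1$ backward.

Let $o_i\in\{+1,-1\}$ be the initial orientation of robot $i$. Let $n_+$ and $n_-$ count the two orientations. By reflection we may assume $n_+\ge n_-$, and we put $n_{bal}=n_-$. The orientations are *balanced* if $n_+=n_-$.

**Definition 2.1 (Legs and meetings).** A *leg* is the motion of a robot between consecutive reversals, with leg $0$ starting at time $0$. Leg $m$ of robot $i$ has length $\ell_i^m$ and duration $e_i^m$. The meetings of each link are numbered $k=0,1,\dots$. The *inter-meeting time* $f_j^k$ is the time between meetings $k-1$ and $k$ of link $j$. The *shift* $\sigma_j^k$ is the signed displacement of the meeting point between them.

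As in the simulations of [1], we measure performance by the inter-meeting times. They also bound the time for which a task location is disconnected. Indeed, a point outside all zones stays inside one gap, and it is covered at the latest when that gap closes. If the meeting points converge and the legs approach full-speed traversals of duration $t_\star$, then the revisiting time defined in [1] also tends to $2t_\star$.

**Problem 2.1.** Match or improve the inter-meeting times of [1] with robots that send no coordination data. A robot does not know its position, $n$, $L$, or the speed or radius of any other robot.

## III. Intermittent Connectivity Maintenance without Coordination Data

**Assumption 3.1.**

- (A1) $\Lambda>0$, and all initial gaps are nonnegative.
- (A2) The robots share a constant $c>0$ with $c\ge 1/v_{\min}-1/v_{\max}$.
- (A3) $n_{bal}\ge1$.

If $v_0$ is a known lower bound on the speeds, then $c=1/v_0$ satisfies (A2). The *reduced speed* of robot $i$ is

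$$
\hat v_i=\frac{1}{s_i+c}.
$$

Condition (A2) says exactly that every reduced speed is at most $v_{\min}$.

**Algorithm 3.1 (Return fast, advance slowly).** Each robot stores the length of its previous leg, which is initially $0$.

1. *Move.* Its nominal speed is $v_i$ while the distance covered on the current leg is less than the stored length. From then on, its nominal speed is $\hat v_i$.
2. *Yield.* If a neighbor with the same orientation touches it from behind, it travels at the larger of its nominal speed and that neighbor's speed. Otherwise it travels at its nominal speed.
3. *Turn.* At a meeting, it stores the length of the leg just completed and reverses.

When several robots touch, meetings are processed until no touching pair faces each other. This can create legs of length zero, which count as legs. Facing pairs are disjoint, so the processing order does not matter.

Steps 2 and 3 need only contact sensing: a robot gives way when pushed and turns when blocked.

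**Algorithm 3.2 (With a landmark).** As in [1], suppose that the robots can recognize position $0$ of the cycle. Assume that it is initially interior to no zone, so $x_1(0)\ge0$ and $x_n(0)\le\Lambda$. The robots run Algorithm 3.1, but a robot whose zone reaches the landmark head-on turns at once, as at a meeting.

Under Algorithm 3.2, robots $n$ and $1$ do not wait for each other. The network is the path formed by links $1,\dots,n-1$.

**Remark 3.1.** Unless it is pushed, every robot loses the same time $c$ per unit of distance beyond its previous turning point. The analysis depends on this loss being the same for all robots.

## IV. Main Results

Put $\kappa=\max_i\max\{cv_i,\,1/(cv_i)\}$. For $c=1/v_{\min}$, this is $v_{\max}/v_{\min}$. Throughout, $C$ denotes positive constants that depend only on $\kappa$.

**Theorem 4.1 (Balanced orientations).** Let a balanced team run Algorithm 3.1 under Assumption 3.1. Then, for all $i$ and $m$,

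$$
|s_i\ell_i^m-t_\star|+|e_i^m-t_\star|\le Cn^3t_\star\exp\!\Big(-\frac{m}{Cn^{p}}\Big) \tag{1}
$$

with $p=3$. In particular, the meeting points converge, the region lengths tend to $v_it_\star+2r_i$, and $f_j^k\to2t_\star$ on every link.

*Proof:* See Appendix E.

For $1\le n_{bal}\le n/2$, define $\omega\ge0$ and $\beta_1,\dots,\beta_n$ by

$$
\beta_i=[1-(s_i+c)\omega]_+,\qquad \sum_i\beta_i=2n_{bal}. \tag{2}
$$

The sum equals $n$ at $\omega=0$ and decreases strictly until it vanishes, so $\omega$ is unique. Put

$$
t_c=\frac{2\Lambda}{\sum_i v_i\beta_i+2n_{bal}\,\omega}. \tag{3}
$$

For balanced orientations, $\omega=0$ and $t_c=2t_\star$.

**Theorem 4.2 (Unbalanced orientations).** Let an unbalanced team run Algorithm 3.1 under Assumption 3.1. On every link, the mean of $n_{bal}$ consecutive inter-meeting times converges to $t_c$, and

$$
t_c<t_\star\, n/n_{bal}.
$$

The meeting points drift with asymptotic mean velocity $\omega>0$. If the robots with $\beta_i>0$ do not all have the same maximum speed, then $f_j^k\to t_c$ without averaging.

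*Proof:* See Appendix E.

**Theorem 4.3 (Any orientations, with a landmark).** Let a team of any size and with any orientations run Algorithm 3.2 under (A1) and (A2). Then (1) holds with $p=2$. For $j=1,\dots,n-1$, the meeting point of link $j$ converges to $y_j^\star$ and $f_j^k\to2t_\star$. The time between visits of robot $1$ to the landmark also tends to $2t_\star$, and likewise for robot $n$.

*Proof:* See Appendix E.

**Remark 4.1.** The boundary update of [1] itself has modes with a time constant of order $n^2$. For identical robots with alternating orientations, it replaces each boundary by the mean of the two adjacent ones, on odd and even links in turn. An error proportional to $\sin(\pi j/n)$ then shrinks by the factor $\cos(\pi/n)$ per leg.

**Definition 4.1 (Memoryless bouncing rule).** Consider identical robots with maximum speed $v$. A *memoryless bouncing rule* is given by an unbounded, nondecreasing, $v$-Lipschitz function $\gamma$ with $\gamma(0)=0$. Robots reverse exactly at meetings. In the absence of other contacts, a robot covers distance $\gamma(t)$ in the first $t$ time units of every leg. The function $\gamma$ may include stops and may depend on $n$ and $L$. The reaction to contacts between equally oriented robots is arbitrary.

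**Theorem 4.4 (Lower bound without memory).** Let $n\ge4$ be even and $0<\eta<1$. For every memoryless bouncing rule, there is a balanced initial configuration satisfying (A1) from which infinitely many inter-meeting times are at least $(1-\eta)\,n\,t_\star$.

*Proof:* See Appendix E.

## V. Legs, Tokens and Dissipation

Sections V–VII concern Algorithm 3.1 under Assumption 3.1. Define the *gain* of a leg by

$$
u_i^m=\ell_i^m-\ell_i^{m-1},\qquad \ell_i^{-1}=0 .
$$

For the analysis, we use the standard device of letting each robot carry a *token* with the sign of its orientation. Robots swap tokens when they meet. Thus positive tokens always move forward and negative tokens always move backward.

**Lemma 5.1 (Legs).** The algorithm defines a unique execution for all $t\ge0$. The gaps stay nonnegative, and no robot exceeds its maximum speed. Every robot completes infinitely many legs, each of length at most $\Lambda$. Moreover, there are numbers $z_i^m$ such that

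$$
e_i^m=s_i\ell_i^m+c[u_i^m]_+-z_i^m,\qquad 0\le z_i^m\le c[u_i^m]_+,\qquad z_i^m\,\ell_i^{m+1}=0. \tag{4}
$$

*Proof:* See Appendix A.

Here $z_i^m$ is the time saved by being pushed. The last relation says that the next leg of a pushed robot has length zero.

**Lemma 5.2 (Meetings).**

(i) Meeting $k$ of link $j$ ends leg $m=2k+(1-o_j)/2$ of robot $j$ and leg $m'=2k+(1+o_{j+1})/2$ of robot $j+1$. For $k\ge1$,

$$
u_j^m=\sigma_j^k=-u_{j+1}^{m'},\qquad e_j^{m-1}+e_j^m=f_j^k=e_{j+1}^{m'-1}+e_{j+1}^{m'}. \tag{5}
$$

(ii) For every $k\ge0$,

$$
\sum_i\ell_i^{2k+1}=\Lambda,\qquad \sum_i o_i\,e_i^{2k+1}=0. \tag{6}
$$

(iii) Every token visits every robot, and every positive token meets every negative token. The tokens of each sign cross each link in a fixed cyclic order.

*Proof:* See Appendix A.

The central estimate uses the quantities

$$
\begin{aligned}
E_i^m&=s_i(\ell_i^m)^2+\tfrac c2[u_i^m]_+^2-z_i^m\ell_i^m,\\
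D_i^m&=\tfrac c2\big([u_i^{m-1}]_+-[u_i^m]_-\big)^2+c\,[u_i^{m-1}]_+[u_i^m]_++z_i^m\ell_i^{m-1}.
\end{aligned}
$$

All three terms of $D_i^m$ are nonnegative.

**Proposition 5.1 (Dissipation).** Consider a meeting with $k\ge1$ and the two legs that it ends. The sum of $E_i^m-E_i^{m-1}+D_i^m$ over these two legs is zero. Consequently, $\sum_i\sum_{m\ge2}D_i^m<\infty$.

*Proof:* See Appendix B.

The first term of $D_i^m$ has a simple meaning. At a meeting with shift $\sigma$, define the *load* of the negative token as $[\sigma]_+$ and the load of the positive token as $[\sigma]_-$. At least one of the two loads is zero. By (5), for $m\ge3$, the token carried on leg $m$ of robot $i$ has load $[u_i^{m-1}]_+$ at the start of the leg and $[u_i^m]_-$ at its end. Therefore

$$
D_i^m\ge\tfrac c2\,(\text{change of load along that leg})^2. \tag{7}
$$

## VI. Performance in the Limit

We now argue as in LaSalle's invariance principle. By Lemma 5.2, the pattern of legs, meetings and tokens is invariant under $k\mapsto k+n_+n_-$. By Lemma 5.1, all lengths, durations, shifts and inter-meeting times are bounded.

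**Definition 6.1 (Limit regime).** Let $k_r\to\infty$ be multiples of $n_+n_-$. Suppose that the data of leg $2k_r+m$ of each robot, and of meeting $k_r+k$ of each link, converge for all $m,k\in\mathbb Z$. The array of limits is a *limit regime*.

By a diagonal argument, every sequence of multiples tending to infinity has such a subsequence. A limit regime satisfies (4)–(7) for all indices. By Proposition 5.1, it has $D_i^m=0$ throughout.

**Proposition 6.1 (Limit regimes).** In every limit regime:

- (i) All meetings of a negative token $a$ have the same shift $\sigma_a\ge0$ and the same inter-meeting time $f_a$.
- (ii) The means of $f_a$ and $\sigma_a$ over the negative tokens are $t_c$ and $\omega t_c$, respectively.
- (iii) Every backward leg of robot $i$ has length $v_i\beta_it_c/2$.
- (iv) If $\beta_i>0$, then $f_a=\beta_it_c+(s_i+c)\sigma_a$ for every $a$.

*Proof:* See Appendix C.

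For balanced orientations, (i) and (ii) force every shift to vanish. By (iii) and (4), every leg of robot $i$ then has length $v_it_\star$ and duration $t_\star$. This holds in every limit regime, so a balanced execution satisfies

$$
\ell_i^m\to v_it_\star,\qquad e_i^m\to t_\star. \tag{8}
$$

## VII. Speed of Convergence

To make (8) quantitative, we first bound the shifts by the dissipation. We then bound the errors in the leg lengths by the shifts. The second step adapts the multiplier method for damped wave equations [11].

**Proposition 7.1 (Geometric convergence).** For balanced orientations, (1) holds with $p=3$. If, in addition, some link has zero shift at all its meetings, then (1) holds with $p=2$.

*Proof:* See Appendix D.

## VIII. Examples

The values in this section are computed from the theorems, not from simulations.

The first experiment of [1] has eight robots with speeds $0.1,0.2,\dots,0.8$ m/s in some order, and $\Lambda=460$ m. Take $c=8.75$ s/m. The limiting inter-meeting times, in seconds, are as follows.

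| $n_{bal}$ | Method of [1] (mean) | Algorithm 3.1 | Algorithm 3.2 |
|---|---|---|---|
| 4 | 255.6 | 255.6 | 255.6 |
| 3 | 340.7 | 316.1 | 255.6 |
| 2 | 511.1 | 430.2 | 255.6 |
| 1 | 1022.2 | 748.7 | 255.6 |

The improvement in Theorem 4.2 can be arbitrarily large. Let $n_{bal}=1$, $c=1$ and $v_2=\dots=v_n=1$, and let $v_1\to\infty$. Then $\omega\to(n-2)/(2n-1)$ and $\beta_1\to(n+1)/(2n-1)$. Hence

$$
\frac{t_c}{t_\star}\to\frac{2(2n-1)}{n+1}<4,
$$

whereas the corresponding ratio in [1] is $n$.

## IX. Conclusions

The coordination data of [1] can be replaced by one stored distance per robot and one shared constant. The limiting performance is unchanged for balanced teams, and the mean inter-meeting time is smaller for unbalanced ones. With a landmark, the initial orientations no longer affect the limit. Without the stored distance, bouncing rules can lose a factor close to $n/2$.

We do not claim that $t_c$ or the exponents in (1) are best possible, and Theorem 4.4 applies only to the rules of Definition 4.1. It remains open whether a comparably simple rule works with no shared bound on the speeds.

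## Appendix A: Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Call a robot *fast* while it has covered less than its stored length on the current leg, and *slow* otherwise. The gaps stay nonnegative, because facing robots reverse when they touch and a robot touched from behind is at least as quick as its follower.

*Only slow robots push.* Let robot $i$ be fast and oriented forward on leg $m$; the backward case is symmetric. Then $m\ge1$, and $x_i<y$, where $y$ is the point at which its leg $m-1$ began. Suppose that robot $i+1$ is also oriented forward.

- If $m\ge2$, the current leg of robot $i+1$ began at the last meeting of link $i$, which took place at $y$.
- If $m=1$, link $i$ has had no meeting, so that leg began at $x_{i+1}(0)\ge x_i(0)=y$.

In both cases $x_{i+1}\ge y>x_i$, so the two robots do not touch.

It follows that any speed imposed in Step 2 is the reduced speed of some robot. By (A2), it is at most $v_{\min}$. Thus robot $i$ travels at speed exactly $v_i$ when fast, and at a speed in $[\hat v_i,v_i]$ when slow. The slow part of leg $m$ has length $[u_i^m]_+$. This gives the first two relations in (4).

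*The execution is well defined.* In the coordinates $x_i$, tokens move continuously on a circle of length $\Lambda$. Their speeds are bounded and bounded away from zero. Between consecutive meetings of the same two tokens, their relative displacement is $\Lambda$. Hence a bounded time interval contains finitely many meetings. By (A3), every leg ends after a distance of at most $\Lambda$.

A robot changes from fast to slow at most once per leg. Between such changes and meetings, each new contact from behind raises some speed and lowers none. Speeds take finitely many values, so there are finitely many such contacts. The velocities are therefore piecewise constant, with finitely many changes in bounded time, and the rule determines them uniquely.

*Pushed robots.* Suppose that $z_i^m>0$ on a forward leg. At some time on this leg, robot $i$ exceeds its nominal speed. There is then a chain $l,\dots,i$ of at least two touching forward robots, all slow, in which robot $l$ has the largest reduced speed.

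These robots have equal speeds, and keep touching, until one of them reverses. The first to reverse is robot $i$, since each of the others has a forward robot in front of it. At that instant robot $i$ faces and touches robot $i-1$, so it reverses again. Thus $\ell_i^{m+1}=0$. Backward legs are symmetric. ∎

*Proof of Lemma 5.2.* (i) Each robot meets its two neighbors alternately, starting with the one it initially faces. This gives the leg numbers. Between consecutive meetings of link $j$, robot $j$ makes a backward leg and then a forward leg. Robot $j+1$ makes a forward leg and then a backward leg. Both have net displacement $\sigma_j^k$ and take time $f_j^k$, which is (5).

(ii) Leg $2k+1$ of robot $i$ joins meeting $k$ of link $i-1$ and meeting $k$ of link $i$. From the former to the latter, position increases by $\ell_i^{2k+1}$ and time increases by $-o_ie_i^{2k+1}$. Summing around the cycle gives (6).

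(iii) Every leg ends, so every token passes from robot to robot forever in its own direction. Tokens of opposite signs must therefore meet. Tokens of the same sign never exchange places. Hence, between consecutive crossings of a link by one token, each other token of that sign crosses the link exactly once. ∎

## Appendix B: Proof of Proposition 5.1

Fix a robot and omit its index. We claim that

$$
E^m-E^{m-1}+D^m=u^m(e^{m-1}+e^m)-\tfrac c2\,u^m|u^m|. \tag{9}
$$

Write $u=u^m$ and $g=[u^{m-1}]_+$, and substitute (4) in the right-hand side. The terms containing $s$ give

$$
s\,u(\ell^{m-1}+\ell^m)=s(\ell^m)^2-s(\ell^{m-1})^2 .
$$

The terms containing $c$ give

$$
\begin{aligned}
cu(g+[u]_+)-\tfrac c2u|u|&=\tfrac c2(u^2+2ug)\\
&=\tfrac c2\big([u]_+^2-g^2\big)+\tfrac c2\big(g-[u]_-\big)^2+cg[u]_+ .
\end{aligned}
$$

Since $z^{m-1}\ell^m=0$, the remaining terms give

$$
-u(z^{m-1}+z^m)=-z^m\ell^m+z^{m-1}\ell^{m-1}+z^m\ell^{m-1}.
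$$

Adding the three expressions proves (9).

By (5), the right-hand sides of (9) for the two robots at a meeting are $\sigma f-\frac c2\sigma|\sigma|$ and its negative. This proves the first assertion.

Summing over meeting $k$ of all links gives

$$
\sum_iE_i^{2k+1}+\sum_i\big(D_i^{2k}+D_i^{2k+1}\big)=\sum_iE_i^{2k-1}.
$$

The numbers $E_i^m$ are bounded by Lemma 5.1. Summing over $k\ge1$ proves the second assertion. ∎

## Appendix C: Proof of Proposition 6.1

By (7), every token has constant load in a limit regime. Suppose that some negative token has positive load. Every positive token meets it and so has load zero. All shifts are then nonnegative. If no negative token has positive load, all shifts are nonpositive.

*Case 1: all shifts are nonnegative.* We do not use $n_+\ge n_-$ in this case. The shift at every meeting of a negative token $a$ equals its load, which we call $\sigma_a$.

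Let $m$ be a forward leg of robot $i$, and let $a$ be the token that the robot receives at its end. Token $a$ takes part in the meetings that end legs $m$ and $m+1$. By (5), $u_i^m=\sigma_a$ and $u_i^{m+1}=-\sigma_a$. Hence $\ell_i^{m+1}=\ell_i^{m-1}$, so all backward legs of robot $i$ have a common length $q_i$. Their gains are nonpositive, so their duration is $s_iq_i$.

The inter-meeting times at these two meetings are $e_i^{m-1}+e_i^m$ and $e_i^m+e_i^{m+1}$, and they are equal. Thus the inter-meeting time is constant along token $a$. Call it $f_a$. By (4),

$$
f_a=2s_iq_i+(s_i+c)\sigma_a-z_{i,a},\qquad z_{i,a}\ge0,\qquad z_{i,a}\,q_i=0, \tag{10}
$$

where $z_{i,a}=z_i^m$. This holds for all $i$ and $a$, because every token visits every robot.

Let $\bar f$ and $\bar\sigma$ be the means over $a$. Average (10), treating $q_i>0$ and $q_i=0$ separately. In both cases,

$$
2s_iq_i=[\bar f-(s_i+c)\bar\sigma]_+ . \tag{11}
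$$

Next, average (6) over $n_-$ consecutive values of $k$. If $o_i=+1$, the odd legs of robot $i$ are backward, with length $q_i$ and duration $s_iq_i$. If $o_i=-1$, they are forward. By Lemma 5.2(iii), their mean length is then $q_i+\bar\sigma$ and their mean duration is $\bar f-s_iq_i$. We obtain

$$
\sum_iq_i+n_-\bar\sigma=\Lambda,\qquad \sum_is_iq_i=n_-\bar f. \tag{12}
$$

We have $\bar f>0$, since otherwise all legs would have length zero, contrary to (6). By (11) and the second equation in (12),

$$
\sum_i\big[1-(s_i+c)\bar\sigma/\bar f\,\big]_+=2n_- . \tag{13}
$$

Comparison with (2) gives $\bar\sigma/\bar f=\omega$. Then (11) gives $q_i=v_i\beta_i\bar f/2$, and the first equation in (12) gives $\bar f=t_c$. This proves (i)–(iii). If $\beta_i>0$, then $q_i>0$ and $z_{i,a}=0$, so (10) gives (iv).

*Case 2: all shifts are nonpositive.* Reflect the cycle and apply Case 1 up to (13). The right-hand side of (13) is now $2n_+\ge n$. This forces the mean shift to be zero. All shifts therefore vanish, and Case 1 applies to the original regime. ∎

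## Appendix D: Proof of Proposition 7.1

Choose the unit of time so that $c=1$. Then all $v_i$ and $s_i$ lie in $[1/\kappa,\kappa]$.

*Step 1: levels.* Since $\sum_io_i=0$, there are integers $0\le h_i\le n$ satisfying $h_{i+1}-h_i=-(o_i+o_{i+1})/2$ all around the cycle. Give leg $m$ of robot $i$ the *level* $m+h_i$. By Lemma 5.2(i), the two legs that end at a meeting have the same level.

Until the end of the proof, superscripts denote levels, and we consider levels $m\ge n+2$. The meetings of one level pair up all the robots, and consecutive levels use complementary sets of links. Adjacent legs of the same level share their first or their last meeting. Let $o_i^m$ be the orientation of robot $i$ at level $m$. Summing around the cycle, as for (6), gives

$$
\sum_i\ell_i^m=\Lambda,\qquad \sum_io_i^me_i^m=0. \tag{14}
$$

Let $\sigma^m$ be the vector of the $n/2$ shifts at level $m$. Define

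$$
\varepsilon_i^m=s_i\ell_i^m-t_\star,\qquad w_i^m=e_i^m-s_i\ell_i^m\in\big[0,[u_i^m]_+\big],
$$

$$
A^m=\sum_iv_i(\varepsilon_i^m)^2,\qquad B^m=\|\sigma^m\|_2^2,\qquad Q^m=A^m+B^m,\qquad D^m=\sum_iD_i^m .
$$

By (14), $\sum_iv_i\varepsilon_i^m=0$, and so $\sum_is_i(\ell_i^m)^2=\Lambda t_\star+A^m$. By (5), $\sum_i[u_i^m]_+^2=B^m$. By (8), $\sum_iE_i^m\to\Lambda t_\star$. Proposition 5.1 therefore gives, for every $M\ge n+2$,

$$
\sum_{m>M}D^m=\sum_iE_i^M-\Lambda t_\star\le Q^M. \tag{15}
$$

*Step 2: the shifts.* Consider a block of levels $N,\dots,N+n$ with $N\ge M$, and put $\delta=\sum_{m=N+1}^{N+n}D^m$. Every token has one meeting per level and advances one link per level. Within the block, it visits every link and meets every token of the opposite sign.

The *oscillation* of a token is its largest load in the block minus its smallest. By (7) and the Cauchy–Schwarz inequality, the squared oscillations of all tokens sum to at most $2n\delta$.

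If some link always has zero shift, every token has load zero somewhere in the block. Then $B^m\le2n\delta$ throughout the block.

In general, all tokens of at least one sign have load zero somewhere in the block. Indeed, if one token never has load zero, every opposite token has load zero when they meet. By symmetry, suppose that every positive token has load zero somewhere. Then $\|[\sigma^m]_-\|_2^2\le2n\delta$, and hence

$$
\|[\sigma^m]_-\|_1\le n\sqrt\delta\qquad(N\le m\le N+n). \tag{16}
$$

Add the second equation in (14) at levels $m$ and $m-1$. Since $o_i^{m-1}=-o_i^m$, this gives

$$
\sum_is_io_i^mu_i^m+\sum_io_i^mw_i^m+\sum_io_i^{m-1}w_i^{m-1}=0 .
$$

For a leg that ends at a meeting with shift $\sigma$, we have $o_i^mu_i^m=\sigma$, and $o_i^mw_i^m$ lies between $0$ and $\sigma$. Separating the positive and negative terms yields

$$
\|[\sigma^m]_+\|_1\le C\big(\|[\sigma^m]_-\|_1+\|[\sigma^{m-1}]_-\|_1\big).
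$$

With (16), this gives $B^m\le\|\sigma^m\|_1^2\le Cn^2\delta$ for $N<m\le N+n$.

Sum over these $n$ levels, and then over $N=M,M+n,M+2n,\dots$. By (15),

$$
\sum_{m>M}B^m\le Cn^pQ^M, \tag{17}
$$

where $p=3$ in general and $p=2$ if some link always has zero shift.

*Step 3: the leg lengths.* Let $\mu_i^m$ be the midpoint of the time interval occupied by the level-$m$ leg of robot $i$. Put

$$
G^m=\sum_iv_i\varepsilon_i^m\mu_i^m .
$$

Adjacent legs of one level share an endpoint, so $|\mu_i^m-\mu_{i+1}^m|=|e_i^m-e_{i+1}^m|/2$. Consequently,

$$
\max_i|\mu_i^m-\mu_1^m|\le\sum_i|e_i^m-t_\star|\le\sum_i\big(|\varepsilon_i^m|+|u_i^m|\big).
$$

Since $\sum_iv_i\varepsilon_i^m=0$, we may replace $\mu_i^m$ by $\mu_i^m-\mu_1^m$ in $G^m$. The Cauchy–Schwarz inequality then gives

$$
|G^m|\le CnQ^m. \tag{18}
$$

In particular, $G^m\to0$ by (8).

Fix $m>M$ and put $\rho_i=|u_i^m|+|u_i^{m-1}|$. Then $|e_i^m-e_i^{m-1}|\le C\rho_i$ and $\sum_i\rho_i^2\le4(B^m+B^{m-1})$. Since $v_i(\varepsilon_i^m-\varepsilon_i^{m-1})=u_i^m$,

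$$
G^m-G^{m-1}=\sum_iv_i\varepsilon_i^m\,\frac{e_i^{m-1}+e_i^m}{2}+\sum_iu_i^m\mu_i^{m-1}.
$$

The fraction differs from $t_\star+\varepsilon_i^m$ by at most $C\rho_i$. So the first sum is at least

$$
A^m-C\sum_i|\varepsilon_i^m|\rho_i\ge\tfrac12A^m-C\sum_i\rho_i^2 .
$$

In the second sum, group the robots $j,j+1$ that meet at level $m$, say with shift $\sigma$. Their legs of level $m-1$ start together. Their joint contribution is therefore $\sigma(e_j^{m-1}-e_{j+1}^{m-1})/2$. By (5),

$$
2\big(e_j^{m-1}-e_{j+1}^{m-1}\big)=\big(e_{j+1}^m-e_{j+1}^{m-1}\big)-\big(e_j^m-e_j^{m-1}\big).
$$

So this contribution is at most $C(\rho_j^2+\rho_{j+1}^2)$ in absolute value. Altogether,

$$
G^m-G^{m-1}\ge\tfrac12A^m-C(B^m+B^{m-1}).
$$

Sum over $m>M$ and use (17) and (18). We get $\sum_{m>M}A^m\le Cn^pQ^M$.

*Step 4: conclusion.* There is a number $K=Cn^p\ge2$ such that the tail $R^M=\sum_{m\ge M}Q^m$ satisfies $R^M\le KQ^M$ for every $M\ge n+2$. Thus

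$$
R^{M+1}=R^M-Q^M\le(1-1/K)R^M .
$$

Also, $Q^{n+2}\le C\Lambda^2\le Cn^2t_\star^2$ by (14). Hence

$$
Q^m\le Cn^{p+2}t_\star^2\exp\!\big(-(m-n-2)/K\big)\qquad(m\ge n+2).
$$

For a leg of level $m$, the left-hand side of (1) is at most $C\sqrt{Q^m}$. The level of a leg is at least its original number, and $(n+2)/K$ is bounded. This proves (1) for legs of level at least $n+2$. For earlier legs, the left-hand side is at most $C\Lambda\le Cnt_\star$, and (1) follows after enlarging $C$. ∎

## Appendix E: Proofs of Theorems 4.1–4.4

*Proof of Theorem 4.1.* Proposition 7.1 gives (1). By (5), the inter-meeting times tend to $2t_\star$ and the shifts on each link are summable. Hence the meeting points converge. The zone of robot $i$ sweeps an arc of length $\ell_i^m+2r_i$, which tends to $v_it_\star+2r_i$. ∎

*Proof of Theorem 4.2.* By Lemma 5.2(iii), any $n_{bal}$ consecutive meetings of a link involve each negative token once. By Proposition 6.1, in every limit regime their mean inter-meeting time is $t_c$ and their mean shift is $\omega t_c$. The corresponding means in the execution are bounded and have no other limit points, so they converge to these values. The drift velocity is their ratio $\omega$. It is positive because $2n_{bal}<n$.

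The number $\beta_i$ is a nondecreasing function of $v_i$. Chebyshev's sum inequality gives

$$
\sum_iv_i\beta_i\ge\frac Vn\sum_i\beta_i=\frac{2n_{bal}V}{n}.
$$

Since $\omega>0$, (3) yields $t_c<t_\star n/n_{bal}$.

Finally, suppose that $\beta_i,\beta_l>0$ and $s_i\ne s_l$. Subtract the equations of Proposition 6.1(iv) for $i$ and $l$. The result shows that $\sigma_a$ does not depend on $a$, and then neither does $f_a$. So every inter-meeting time equals $t_c$ in every limit regime, and $f_j^k\to t_c$. ∎

*Proof of Theorem 4.3.* Add a mirror image of the team. Robot $2n+1-i$ has maximum speed $v_i$, initial coordinate $2\Lambda-x_i(0)$ and initial orientation $-o_i$. This gives a balanced team of $2n$ robots with total gap $2\Lambda$. It has the same $t_\star$ and $\kappa$, and it satisfies Assumption 3.1.

Let this team run Algorithm 3.1. The rule is invariant under reflection and the execution is unique, so the mirror symmetry persists. A robot and its image always have opposite orientations and never push each other. Robots $n$ and $n+1$ meet exactly when robot $n$ reaches $\Lambda$ oriented forward. Robots $2n$ and $1$ meet exactly when robot $1$ reaches $0$ oriented backward. The first $n$ robots therefore execute Algorithm 3.2.

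Link $n$ of the doubled team always has zero shift. Proposition 7.1 gives (1) with $p=2$, and (5) gives the stated limits of the times. In the coordinates $x_i$, the meeting point of link $j$ tends to $\sum_{l\le j}v_lt_\star$. Restoring the radii gives $y_j^\star$. ∎

*Proof of Theorem 4.4.* For $a>0$, let $T(a)$ be the first time at which $\gamma$ reaches $a$. Then $T(a)\ge a/v$. Choose positive numbers $a_1,\dots,a_{n/2}$ with sum $\Lambda/2$ and with $a_1=(1-\eta)\Lambda/2$.

Initially, robots $2l-1$ and $2l$ face each other across a gap $2a_l$. Robots $2l$ and $2l+1$ touch back to back. Define candidate trajectories by $\ell_{2l-1}^0=\ell_{2l}^0=a_l$ and

$$
\ell_j^m=\ell_{j+1}^{m-1},\qquad \ell_{j+1}^m=\ell_j^{m-1}\qquad(m\ge1,\ \ j\equiv m+1 \bmod 2). \tag{19}
$$

A leg of length $a$ follows the profile $\gamma$ and lasts $T(a)$. We check that these trajectories are the execution.

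Robots $2l-1$ and $2l$ first touch at time $T(a_l)$, as required. Now suppose that two neighbors start legs of lengths $a$ and $b$ together, back to back. By (19), their next legs have lengths $b$ and $a$. Put $\tau=T(a)$ and $\tau'=T(b)$. After a time $t\le\tau+\tau'$, their gap is

$$
\big(\gamma(\min\{t,\tau\})-\gamma([t-\tau']_+)\big)+\big(\gamma(\min\{t,\tau'\})-\gamma([t-\tau]_+)\big).
$$

Both terms are nonnegative, and both vanish at $t=\tau+\tau'$. By the definition of $T$, the first is positive for $\tau\le t<\tau+\tau'$, and the second is positive for $\tau'\le t<\tau+\tau'$. For $t<\min\{\tau,\tau'\}$, the robots are oriented away from each other.

The two robots therefore have no contact while equally oriented, and they next meet after exactly $\tau+\tau'$. By induction on $m$, the candidate trajectories are the execution.

By (19), leg $m$ of robots $1-m$ and $2+m$ has length $a_1$, with indices modulo $n$. Whenever $2m+2\equiv0\pmod n$, these are the two robots of link $m+2$, and they start these legs together. The following inter-meeting time on that link is

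$$
2T(a_1)\ge(1-\eta)\Lambda/v=(1-\eta)\,n\,t_\star .
$$

This happens for infinitely many $m$. ∎
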